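# The Price of Decoupled Norms in Adaptive Conditional Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Conditional Gradient Descent algorithm of Khademi and Silveti-Falls takes its direction from a linear minimization oracle for one norm, and may estimate the local Lipschitz constant in another. We determine the worst-case cost of this decoupling, in iterations, as a function of the distortion $\Delta$ between the two norms. With constant scaling, the known rates lose a factor of up to $\Delta^2$. We reduce this factor to $\Delta$ and prove that no further reduction is possible. In the unconstrained case, a factor of order $\Delta$ is lost for *every* pair of norms of large enough distortion, on a smooth convex function, for suitable starting points and tie-breaking. For vertex-valued $\ell^1$ and $\ell^\infty$ oracles with Euclidean estimates, a factor of order $\sqrt n$ is lost on strongly convex quadratics, with or without constraints. By contrast, pure backtracking loses a factor $O(\log\Delta)$, which is sharp for some pairs of norms. Adjustable scaling loses only a constant factor and $O(\log\Delta)$ additional iterations.

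## 1 Introduction

### 1.1 Problem Context

Consider the problem
$$\min_{x\in\mathcal X} f(x),\tag{P}$$
where $\mathcal X$ is either $\mathbb R^n$ or the unit ball $\mathcal C$ of a norm $\|\cdot\|$, and $f$ is $L$-smooth in that norm. A linear minimization oracle (LMO) for $\mathcal C$ yields Normalized Steepest Descent in the first case and Conditional Gradient in the second.

Khademi and Silveti-Falls [1] give both methods a common step-size rule, Adaptive Conditional Gradient Descent (ACGD). It estimates a Lipschitz constant from the last two gradients, scales it by a factor $\gamma$, and backtracks if necessary. The factor is either fixed (*constant scaling*) or updated periodically (*adjustable scaling*). The aim is to adapt faster than *pure backtracking* [2], which shrinks its previous estimate by a fixed factor.

A distinctive feature of [1] is that the estimate may be computed in a second norm $\|\cdot\|_{\rm bt}$. The experiments there use the Euclidean norm with $\ell^1$ and $\ell^\infty$ oracles. Normalize the second norm so that
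$$\|x\|\le\|x\|_{\rm bt}\le\Delta\|x\|\qquad\text{for all }x,\tag{1}$$
with both inequalities attained at non-zero vectors. We call $\Delta$ the *distortion*. It equals $\sqrt n$ for the pairs just mentioned.

The unconstrained rates in [1] involve the constant $L_{\rm bt}\Delta^2$, where $L_{\rm bt}$ is the smoothness constant in the second norm. This can be as large as $\Delta^2L$, whereas the short step in the LMO norm achieves the same rates with the constant $L$. We ask how much of this loss belongs to the analysis and how much to the algorithm.

### 1.2 Related Work

The gradient-difference estimate is due to Malitsky and Mishchenko [3]. The convergence theorems of [1] cover constant scaling. Adjustable scaling is evaluated there only experimentally.

The closest work on the choice of norm is by Kerdreux, Liu, Lacoste-Julien and Scieur [4]. They design an affine-invariant backtracking procedure for Conditional Gradient on strongly convex sets, and they observe that ordinary backtracking is largely insensitive to its norm. Our results on pure backtracking quantify that observation in the worst case. Balancing increases of an estimate against decreases, as we do for adjustable scaling, is a standard device; see [5].

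Oracle lower bounds [6, 7], including recent ones for mismatched geometries [8], apply to whole classes of methods and do not separate step-size rules within a class. Algorithm-specific lower bounds are known for Conditional Gradient with short steps or exact line search [9], and for gradient descent with predetermined steps [10]. The latter do not extend to adaptive rules [11]. We know of no earlier lower bound for the effect of decoupling on ACGD.

Our main construction prescribes a periodic orbit and then interpolates a function through it. This idea is familiar from counterexamples for momentum methods [12, 13]. Here the orbit is periodic only across a valley, and it must be compatible with backtracking and with two arbitrary norms.

**Contributions.** For convex $f$, let $N_{1/4}$ be the number of iterations needed to divide the initial gap $h_0$ by four. Put $\kappa=LR^2/h_0$ in the unconstrained case, where $R$ is the radius of the initial sub-level set, and $\kappa=1+4L/h_0$ in the constrained case. The short step gives $N_{1/4}=O(\kappa)$. For fixed algorithm parameters, a small stabilizing constant $\delta$, and large $\Delta$, we prove the following.

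| Rule | Upper bound on $N_{1/4}$ | Lower bound on $N_{1/4}$ |
|---|---|---|
| Constant scaling | $O(\Delta\kappa)$ | $\Omega(\Delta\kappa)$ for every pair of norms (Theorem 2) |
| Pure backtracking | $O(\kappa\log\Delta)$ | $\Omega(\kappa\log\Delta)$ for one pair of each distortion (Theorem 3) |
| Adjustable scaling | $O(\kappa+\log\Delta)$ | $\Omega(\kappa)$ for $(\ell^1,\ell^2)$ and $(\ell^\infty,\ell^2)$ (Theorem 4) |

The upper bounds hold for every pair of norms and extend to all five settings analyzed in [1].

Theorem 2 is the main result. It concerns unconstrained convex problems and chooses among the LMO outputs when there are several. Theorem 4 gives the same lower bound for constant scaling with the pairs $(\ell^1,\ell^2)$ and $(\ell^\infty,\ell^2)$. It holds on quadratics, with or without constraints, for every vertex-valued LMO.

Thus the worst-case loss of the variant analyzed in [1] is exponentially larger than that of the rule it was designed to improve. Adjustable scaling removes the multiplicative dependence on $\Delta$.

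### 1.3 Outline

Section 2 states the algorithms. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 lists what remains open.

### Notation and Conventions

The dual norms are $\|\cdot\|_*$ and $\|\cdot\|_{{\rm bt}*}$. By (1),
$$\|g\|_{{\rm bt}*}\le\|g\|_*\le\Delta\|g\|_{{\rm bt}*},$$
and both inequalities are attained.

Smoothness and strong convexity always refer to the LMO norm. Thus $L$-smooth means $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$, and $\mu$-strongly convex means
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2.$$
For $\eta\in\,]0,1]$, we call $f$ $\eta$-quasar-convex if some minimizer $x^\star$ satisfies $\langle\nabla f(x),x-x^\star\rangle\ge\eta(f(x)-f^\star)$ on $\mathcal X$. We write $h_k=f(x^k)-f^\star$ and $R=\sup\{\|x-x^\star\|:f(x)\le f(x^0)\}$.

## 2 Preliminaries

### 2.1 The Algorithmic Template

Fix $\beta>1$. Iteration $k$ obtains an LMO output $v^k\in\arg\min_{v\in\mathcal C}\langle\nabla f(x^k),v\rangle$ and sets
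$$(d^k,t_{\max})=\begin{cases}(v^k,+\infty)&\text{if }\mathcal X=\mathbb R^n,\\ (v^k-x^k,1)&\text{if }\mathcal X=\mathcal C,\end{cases}\qquad G_k=-\langle\nabla f(x^k),d^k\rangle .$$
The method stops if $G_k=0$, so we assume $G_k>0$.

Given an initial estimate $\hat L_k>0$, let $L_k$ be the first of $\hat L_k,\beta\hat L_k,\beta^2\hat L_k,\dots$ for which
$$t_k=\min\Big\{\frac{G_k}{L_k\|d^k\|_{\rm bt}^2},\,t_{\max}\Big\}$$
passes the test
$$f(x^k+t_kd^k)\le f(x^k)-t_kG_k+\tfrac12L_kt_k^2\|d^k\|_{\rm bt}^2.\tag{2}$$
Then $x^{k+1}=x^k+t_kd^k$.

### 2.2 Step-Size Strategies

Let $\delta>0$, let $x^{-1}\in\mathcal X$ differ from $x^0$, and put
$$E_k=\frac{\|\nabla f(x^k)-\nabla f(x^{k-1})\|_{{\rm bt}*}}{\|x^k-x^{k-1}\|_{\rm bt}}.$$

**Constant Scaling.** Take $\hat L_k=\gamma(E_k+\delta)$ with a fixed $\gamma\in\,]0,1]$.

**Adjustable Scaling.** Use the same formula, starting with $\gamma\le1$. After each period of $r$ iterations, multiply $\gamma$ by $0.9$ if the period had no backtracking, and by $1.1$ if it had more than $r$ backtracking steps.

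**Pure Backtracking.** Take $\hat L_k=\alpha L_{k-1}$ with a fixed $\alpha\in\,]0,1[$ and some $L_{-1}>0$.

Rescaling $\|\cdot\|_{\rm bt}$ has the same effect as rescaling $\delta$ and $L_{-1}$, so the normalization (1) loses no generality.

To convert the accepted estimate to the LMO norm, define
$$\omega_k=\frac{\|x^{k+1}-x^k\|_{\rm bt}}{\|x^{k+1}-x^k\|}\in[1,\Delta],\qquad \Lambda_k=L_k\omega_k^2.$$
Then $L_k\|d^k\|_{\rm bt}^2=\Lambda_k\|d^k\|^2$. Since $t_k\Lambda_k\|d^k\|^2\le G_k$, the test (2) gives
$$h_k-h_{k+1}\ge\tfrac12t_kG_k\ge\tfrac12\Lambda_k\|x^{k+1}-x^k\|^2.\tag{3}$$
By the descent lemma, a trial passes (2) whenever its converted estimate is at least $L$. Hence
$$\text{if iteration }k\text{ backtracks, then }\Lambda_k<\beta L.\tag{4}$$

## 3 Convergence Analysis with Decoupled Norms

Put $\bar L=2\beta L$ and
$$\tau_k=\min\{1,\bar L/\Lambda_k\},\qquad T_N=\sum_{k=0}^{N-1}\tau_k.$$
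The next lemma repeats the standard arguments used in [1], with $T_N$ in place of the iteration count.

**Lemma 1.** *Let $f$ be $L$-smooth and bounded below on $\mathcal X$.*

*If $\mathcal X=\mathbb R^n$, then*
$$\min_{k<N}G_k^2\le\frac{2\bar Lh_0}{T_N},\qquad h_N\le\frac{2\bar LR^2}{\eta^2T_N},\qquad h_N\le e^{-\mu T_N/\bar L}h_0.$$
*The second bound assumes $\eta$-quasar-convexity and $R<\infty$. The third assumes $\mu$-strong convexity.*

*If $\mathcal X=\mathcal C$, then*
$$\min_{k<N}G_k\le\max\Big\{\frac{2h_0}{T_N},\sqrt{\frac{8\bar Lh_0}{T_N}}\Big\},\qquad h_N\le\frac{2\max\{4\bar L,h_0\}}{\eta^2T_N}.$$
*The second bound assumes $\eta$-quasar-convexity.*

*Proof.* We have $t_k\ge\tau_k\min\{G_k/(\bar L\|d^k\|^2),t_{\max}\}$. By (3), the decrease $h_k-h_{k+1}$ is at least
$$\frac{\tau_kG_k^2}{2\bar L}\quad\text{if }\mathcal X=\mathbb R^n,\qquad \frac{\tau_k}2\min\Big\{G_k,\frac{G_k^2}{4\bar L}\Big\}\quad\text{if }\mathcal X=\mathcal C.$$
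Summing proves the two bounds on $G_k$.

Quasar-convexity gives $G_k\ge\eta h_k/R$ in the first case and $G_k\ge\eta h_k$ in the second. Therefore $h_{k+1}\le h_k-\tau_k\eta^2h_k^2/(2K)$, with $K=\bar LR^2$ or $K=\max\{4\bar L,h_0\}$ respectively. This implies $1/h_{k+1}\ge1/h_k+\tau_k\eta^2/(2K)$, which we sum.

Finally, strong convexity gives $G_k^2\ge2\mu h_k$ when $\mathcal X=\mathbb R^n$, so $h_{k+1}\le(1-\mu\tau_k/\bar L)h_k$. ∎

**Theorem 1 (Upper Bounds on the Price of Decoupling).** *Let $f$ be $L$-smooth, and assume $\delta\le L/\Delta$ and $L_{-1}\le L$. For both choices of $\mathcal X$, all LMO outputs, and all $N\ge1$:*

1. *constant scaling satisfies $T_N\ge(N-\ln\Delta)/\Delta$;*
2. *pure backtracking satisfies $T_N\ge\lfloor N/m\rfloor$, where $m=1+\lfloor2\ln\Delta/\ln(1/\alpha)\rfloor$;*
3. *adjustable scaling satisfies $T_N\ge N/(2r)-10\ln\Delta-1$.*

*Proof.* Call iteration $k$ *good* if $\tau_k=1$. By (4), an iteration that backtracks is good. Both $E_k$ and $\delta$ are at most $L/\omega_{k-1}$, so
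$$(E_k+\delta)\,\omega_k^2\le2L\,\omega_k^2/\omega_{k-1}.\tag{5}$$

**Constant scaling.** Whether or not iteration $k$ backtracks, (4) and (5) give
$$\tau_k\ge\min\Big\{1,\frac{\omega_{k-1}}{\omega_k^2}\Big\}\ge\frac{\omega_{k-1}}{\Delta\,\omega_k}.$$
The product of the ratios $\omega_{k-1}/\omega_k$ telescopes and is at least $1/\Delta$. By the arithmetic–geometric mean inequality,
$$T_N\ge\frac N\Delta\,\Delta^{-1/N}\ge\frac{N-\ln\Delta}\Delta.$$

**Pure backtracking.** Induction using (4) shows that $L_k\le\beta L$ for all $k$. If $m$ consecutive iterations do not backtrack, the last has $\Lambda_k\le\alpha^m\beta L\Delta^2\le\beta L$. Hence any $m$ consecutive iterations include a good one.

**Adjustable scaling.** Call a period good if it contains a good iteration, and bad otherwise. A bad period has no backtracking, and by (5) it has $\gamma>\Delta^{-2}$. Consider the integer
$$\Phi=\max\Big\{0,\Big\lceil\frac{\ln(\gamma\Delta^2)}{\ln(10/9)}\Big\rceil\Big\}.$$
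A bad period lowers $\Phi$ by one. A good period raises it by at most one, because $1.1<10/9$. Initially $\Phi\le19\ln\Delta+1$. Thus at least $(\lfloor N/r\rfloor-19\ln\Delta-1)/2$ of the completed periods are good. ∎

For convex $f$, Lemma 1 gives $h_N\le h_0/4$ as soon as $T_N\ge16\beta\kappa$. This proves the upper bounds in the table.

**Remark 1.** The bounds of [1] remain valid alongside Theorem 1, and they are better for functions with $L_{\rm bt}\ll L/\Delta$.

**Remark 2.** Suppose $\mathcal X=\mathbb R^n$, the LMO returns vertices of the $\ell^1$ or $\ell^\infty$ ball, and $\|\cdot\|_{\rm bt}$ is a multiple of $\|\cdot\|_2$. Then $\omega_k$ is constant for $k\ge0$, so pure backtracking has $\Lambda_{k+1}\le\max\{\alpha\Lambda_k,\beta L\}$. Every iteration after the first good one is good, and $N_{1/4}=O(\kappa+\log n)$.

## 4 Lower Bounds

### 4.1 Unconstrained Problems ($\mathcal X=\mathbb R^n$)

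We first show that any two norms of large distortion admit a valley with a slow side. On that side, the steps are long in $\|\cdot\|_{\rm bt}$ and the gradient changes are large in $\|\cdot\|_{{\rm bt}*}$, both relative to the LMO geometry. Throughout, $\sigma=1/12800$.

**Lemma 2.** *Let $\Delta\ge16$. There are vectors $p,w,v$ with*
$$1\le\|p\|_*\le2,\qquad \tfrac1{20}\le\|w\|_{{\rm bt}*}\le\|w\|_*\le3,\qquad \|v\|\le1,\qquad\langle p,v\rangle=1,\qquad\langle w,v\rangle=0,$$
*such that every LMO output $d$ at the vector $g(u)=uw-p$ satisfies the following.*

1. *If $0<u\le1/25$, then $\|d\|_{\rm bt}\ge\Delta/2$ and $\langle w,d\rangle\le-\sigma/512$.*
2. *If $u=-3\sigma$, then $\langle w,d\rangle\ge\sigma/512$.*

*Proof.* Choose $a$ and $b$ with
$$\|a\|_*=1,\qquad\|a\|_{{\rm bt}*}=1/\Delta,\qquad\|b\|_*=\|b\|_{{\rm bt}*}=1.$$
We repeatedly use monotonicity: if $d$ and $d'$ maximize $\langle a+sb,\cdot\rangle$ and $\langle a+s'b,\cdot\rangle$ on $\mathcal C$, with $s<s'$, then $\langle b,d\rangle\le\langle b,d'\rangle$.

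For $0\le j\le4/\sigma$, put $s_j=j\sigma$, choose a maximizer $d_j$ for $s=s_j$, and put $y_j=\langle b,d_j\rangle$. Choosing $d_0$ first and replacing $b$ by $-b$ if necessary, we may assume $y_0\le0$. Since $\|a+4b\|_*\ge3$, we have $y_{4/\sigma}\ge1/2$. Hence there is a first index $i$ with
$$\theta:=y_{i+1}-y_i\ge\sigma/32,$$
and it satisfies $y_i-y_0\le1/8$.

Let $d$ be a maximizer for some $s\in[-1/4,s_i[$, or let $d=d_i$ and $s=s_i$. Comparing $d$ with $d_0$ gives
$$\langle a,d\rangle\ge1+s\,(y_0-\langle b,d\rangle)\ge\tfrac12.\tag{6}$$
For $s\ge0$ the last step uses $s\le4$ and $\langle b,d\rangle\le y_i$. For $s<0$ it uses $|s|\le1/4$. Since $\|a\|_{{\rm bt}*}=1/\Delta$, (6) implies $\|d\|_{\rm bt}\ge\Delta/2$.

Define
$$v=\tfrac18(7d_i+d_{i+1}),\qquad v_1=\langle a,v\rangle,\qquad v_2=\langle b,v\rangle,\qquad \nu=v_1+s_iv_2.$$
Then $v_1\ge5/16$ and $|v_2|\le1$. Optimality of $d_i$ and $d_{i+1}$ gives
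$$0\le\langle a+s_ib,\,d_i-d_{i+1}\rangle\le\sigma\theta\le2\sigma.\tag{7}$$
Thus $\|a+s_ib\|_*-\sigma/4\le\nu\le\|a+s_ib\|_*$. Moreover,
$$5\ge\|a+s_ib\|_*\ge\max\{1-s_i,\ s_i-1/\Delta\}\ge15/32,$$
so $2/5\le\nu\le5$. Set
$$p=\frac{a+s_ib}\nu,\qquad w=b-v_2p=\frac{v_1b-v_2a}\nu.$$
The stated relations among $p,w,v$ follow. In particular, $\|w\|_{{\rm bt}*}\ge(5/16-1/16)/5=1/20$.

By (7), $\langle w,d_{i+1}-d_i\rangle\ge\theta(1-\sigma/\nu)\ge\sigma/64$. Together with $\langle w,v\rangle=0$, this yields
$$\langle w,d_i\rangle\le-\sigma/512,\qquad\langle w,d_{i+1}\rangle\ge\sigma/512.$$

For $|u|<1$, the vector $-g(u)$ is a positive multiple of $a+s(u)b$, where
$$s(u)=s_i-\frac{\nu u}{1+uv_2}.$$
By the same monotonicity, $\langle w,d\rangle$ is non-increasing in $u$ along LMO outputs at $g(u)$.

The vector $d_i$ is an output at $u=0$, and $s(u)\in[-1/4,s_i[$ for $0<u\le1/25$. This proves the first claim. Since $s(-3\sigma)>s_{i+1}$, the vector $d_{i+1}$ is an output at some $u\in\,]-3\sigma,0[$. This proves the second. ∎

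The hard run crawls down the slow side in $\Omega(\Delta)$ tiny steps. It then reaches a stretch where the gradient is constant, so the estimate collapses to $\gamma\delta$. Two long jumps take it across the valley and back to the top of the slow side.

**Theorem 2 (Lower Bound for Every Pair of Norms).** *Let $\gamma\in\,]0,1]$ and $\beta>1$. There are constants $c,\Delta_0>0$, depending only on $\gamma$ and $\beta$, with the following property.*

*Take any two norms on $\mathbb R^n$ with distortion $\Delta\ge\Delta_0$, any $\delta>0$, and any sufficiently large $N$. Then there exist a convex $L$-smooth function with bounded sub-level sets and $\delta\le L/\Delta$, starting points $x^{-1},x^0$, and a choice of LMO outputs, for which constant scaling satisfies*
$$h_N>\frac{h_0}4,\qquad h_N\ge c\,\frac{\Delta LR^2}N,\qquad\min_{k\le N}G_k^2\ge c\,\frac{\Delta Lh_0}N.$$
*In particular, $N_{1/4}>N\ge c\Delta\kappa$.*

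If $\mathcal C$ is strictly convex, the LMO output is unique and no choice is involved.

*Proof.* Constants implied by $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on $\gamma$ and $\beta$. Running the method on $\lambda f$ with parameter $\delta$ is the same as running it on $f$ with parameter $\delta/\lambda$. The conclusions are invariant under this rescaling, so we may take $\delta$ as small as we wish.

With $p,w,v$ from Lemma 2, we first construct a run on
$$F(x)=\varphi(\langle w,x\rangle)-\langle p,x\rangle,$$
where the convex function $\varphi$ is still to be chosen. Call $y=\langle w,x\rangle$ the *position* of $x$ and $u=\varphi'(y)$ its *slope*, so that $\nabla F(x)=g(u)$. The *length* of a step is the absolute change in position.

All slopes at iterates will lie in $\{-3\sigma\}\cup\,]0,1/25]$. For such a slope $u$ and an LMO output $d$ at $g(u)$,
$$G(u):=\|g(u)\|_*\in[22/25,\,3],\qquad e(d):=|\langle w,d\rangle|\in[\sigma/512,\,3].$$
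A step lowers the position if $u>0$ and raises it if $u=-3\sigma$.

Suppose an iterate with data $(u,d)$ is reached from one with data $(u',d')$ by a step of length $\ell'$. By the definition of $\hat L_k$, its first trial length $\ell$ satisfies
$$\frac1\ell=A(u,d)\Big(\frac{|u-u'|\,B(d')}{\ell'}+\delta\Big),\tag{8}$$
where
$$A(u,d)=\frac{\gamma\|d\|_{\rm bt}^2}{e(d)\,G(u)},\qquad B(d)=\frac{\|w\|_{{\rm bt}*}\,e(d)}{\|d\|_{\rm bt}}.$$
Each rejection divides the trial length by $\beta$. We always have $A=O(\Delta^2)$ and $B=\Omega(1/\Delta)$. At positive slopes, Lemma 2 gives
$$A\asymp\Delta^2,\qquad B\asymp1/\Delta.\tag{9}$$

Put $J_0=1536/(\sigma(1-1/\beta)^2)$. Take $\delta\le1/\Delta$ so small that $1/(A\delta)\ge8\beta^2J_0$ for all the data above. Steps 1–4 prescribe a cycle of positions and data. Step 5 checks that the method follows it.

**Step 1: the two constant slopes.** Let $u_-=-3\sigma$, and fix an output $d_-$ at this slope. Fix outputs $d_u$ for $u\in\{\sigma,256\sigma\}$, and put
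$$\chi(u)=A(u_-,d_-)\,(u-u_-)\,B(d_u).$$
The quantity $e(d_u)$ is non-decreasing in $u$, and $\Delta/2\le\|d_u\|_{\rm bt}\le\Delta$. Hence $\chi(256\sigma)/\chi(\sigma)\ge259/8>32$.

One of the two slopes therefore has $\chi\le1/8$ or $\chi\ge4$. Call it $u_+$, call its output $d_+$, and write $\chi=\chi(u_+)$. Note that $u_+\le1/50$.

**Step 2: the two jumps.** The cycle starts at position $0$ with data $(u_+,d_+)$, reached from an iterate with the same slope. By (8), the first trial length is $1/(A\delta)$. Let $J$ be the term of its backtracking sequence that lies in $[J_0,\beta J_0[$. The next position is $-J$, with data $(u_-,d_-)$.

The first trial length at $-J$ is $(\chi/J+A(u_-,d_-)\delta)^{-1}$.

- If $\chi\le1/8$, this is at least $4J$. Put $y_-=-J$.
- If $\chi\ge4$, it is at most $J/4$. Take this step, call the new position $y_-$, and give it the data $(u_-,d_-)$ again. The first trial length there is $1/(A\delta)\ge4J$.

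In both cases $y_-\in[-J,-3J/4]$, and the backtracking sequence at $y_-$ has a term $J'\in[4J,4\beta J[$. The next position is
$$Y=y_-+J'\in[3J,\,4\beta^2J_0[.$$

**Step 3: the crawl.** Put $z_0=Y$ and $u_0=1/25$. At position $z_i$ with slope $u_i$, choose any LMO output and let $\ell_i$ be the first trial length. Set
$$z_{i+1}=z_i-\ell_i,\qquad u_{i+1}=u_i-\ell_i.$$
Since $J'=O(1)$, formula (8) gives $\ell_0=O(1/\Delta)$. For $i\ge1$, as long as $u_i>0$, (8) and (9) give $1/\ell_i=A(B+\delta)\asymp\Delta$.

Let $C_1=O(1)$ be such that all these lengths are at most $C_1/\Delta$. Stop at the first index $m$ with $u_m-u_+\le2C_1/\Delta$. Since $u_0-u_+\ge1/50$, for large $\Delta_0$ we have
$$m=\Omega(\Delta),\qquad \frac{C_1}\Delta<u_m-u_+\le\frac{2C_1}\Delta,\qquad Y-\frac1{25}<z_{m+1}<Y.$$
We keep the position $z_{m+1}$ but choose its slope anew.

**Step 4: closing the cycle.** Give $z_{m+1}$ the data $(u,d)$, where
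$$u\in I:=[u_+,(u_++u_m)/2]$$
and $d$ is an output at $g(u)$. Since $u_m-u\asymp\ell_m\asymp1/\Delta$, the first trial length there is $\ell\asymp1/\Delta$. Give the next position $z'=z_{m+1}-\ell$ the data $(u_+,d_+)$. Its first trial length $\ell'$ satisfies
$$\frac1{\ell'}=A(u_+,d_+)\Big(\frac{(u-u_+)B(d)}\ell+\delta\Big).$$
At the right endpoint of $I$ we get $\ell+\ell'=O(1/\Delta)$, which is less than $z_{m+1}$ for large $\Delta_0$. At the left endpoint, $\ell'=1/(A\delta)>Y>z_{m+1}$.

The set of admissible pairs $(u,d)$ is compact and has non-empty convex fibres over $I$. It is connected, since a splitting into two disjoint non-empty compact sets would project to such a splitting of $I$. The function $\ell+\ell'$ is continuous on this set, so some pair satisfies
$$\ell+\ell'=z_{m+1}.$$
With this pair, the step from $z'$ arrives at position $0$ from an iterate of slope $u_+$. This is the state in which Step 2 began.

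**Step 5: the function $\varphi$.** The prescribed positions are
$$-J\le y_-<0<z'<z_{m+1}<z_m<\dots<z_0=Y.$$
Their slopes $u_-,u_-,u_+,u_+,u,u_m,\dots,u_0$ are non-decreasing. Let $\varphi'$ interpolate them linearly, let $\varphi''=1$ outside $[-J,Y]$, and normalize $\min\varphi=0$.

Then $\varphi$ is convex, $\varphi(0)=O(1)$, and $\varphi''=O(1)$ almost everywhere. Indeed, $\varphi''=1$ on $[z_m,Y]$. On each of $[z',z_{m+1}]$ and $[z_{m+1},z_m]$, the slope changes by $O(1/\Delta)$ over a length $\asymp1/\Delta$. The only other change of slope in $[-J,Y]$ occurs on $[y_-,0]$, which has length at least $3J/4$.

In the unconstrained case, the test (2) for a trial step-size $t$ reads
$$F(x+td)-F(x)+tG\le\tfrac12tG.\tag{10}$$
Every prescribed step stays in $[-J,Y]$, where $|\varphi'|\le1/25$. The left side of (10) is then at most $\frac2{25}\cdot3t<\frac12tG$. So every prescribed step passes the test.

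It remains to check that the longer trials preceding the two jumps are rejected. Such a trial has length $\tilde\ell\ge\beta J$ or $\tilde\ell\ge\beta J'$, respectively. It ends at distance at least $(1-1/\beta)\tilde\ell$ outside $[-J,Y]$. The left side of (10) is therefore at least $\frac12(1-1/\beta)^2\tilde\ell^{\,2}$. The right side equals $\tilde\ell G/(2e(d))\le768\tilde\ell/\sigma$. Since $\tilde\ell>J_0$, the trial is rejected.

Take $x^0=0$, and let $x^{-1}$ be the multiple of $d_+$ with position $z'$. The method then repeats the cycle forever. Each cycle takes $\Omega(\Delta)$ iterations. Its step lengths add up to $2(Y+J)=O(1)$, so its step-sizes add up to $O(1)$ as well. Hence, for $N\ge\Delta$, there is $S\asymp N/\Delta$ such that
$$\|x^k\|\le S/4\qquad(-1\le k\le N).$$

**Step 6: bounded sub-level sets.** Choose a Euclidean norm $\|\cdot\|_E$ and a number $K$ with $\|x\|_E\le\|x\|\le K\|x\|_E$. Define
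$$f(x)=F(x)+\tfrac12\operatorname{dist}_E(x,S\mathcal C)^2.$$
This function is convex and $L$-smooth for some $L$ with $1\le L=O(1)$. In particular, $\delta\le L/\Delta$. The added term is non-negative and vanishes near $x^{-1},\dots,x^N$. It therefore changes no gradient, acceptance or rejection up to $x^N$.

Take $N$ so large that $\varphi(0)<S/4$ and $S\ge10K^2$. For $\|x\|\ge2S$,
$$f(x)\ge\frac{\|x\|^2}{8K^2}-2\|x\|\ge S>f(x^0).$$
It follows that $R\le4S$, $f^\star\ge-4S$ and $h_0\le5S$.

On the other hand, $f(Sv)=f(x^0)-S$, so $h_0\ge S$. Also $f(x^N)\ge-S/2$, so $h_0-h_N<3S/4$. Consequently
$$h_N>h_0/4\ge S/4.$$
Since $S\asymp N/\Delta$, $L=O(1)$ and $G_k\ge22/25$, all three inequalities follow. The second, together with $h_N\le h_0$, gives $N\ge c\Delta\kappa$. ∎

The next result shows that the logarithm in the bound for pure backtracking is also necessary for some pairs of norms.

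**Theorem 3 (Lower Bound for Pure Backtracking).** *On $\mathbb R^2$, let $\|x\|=|x_1|+|x_2|$ and $\|x\|_{\rm bt}=\Delta|x_1|+|x_2|$ with $\Delta>1$, and let the LMO return vertices. For $0<\lambda\le1/16$, take*
$$f(x)=\tfrac12(x_1^2+x_2^2)-(1-\lambda)x_1x_2,\qquad x^0=(1,1).$$
*Then $\kappa=4/\lambda$, and pure backtracking with any $L_{-1}>0$ satisfies*
$$N_{1/4}\ge\frac{\kappa\ln\Delta}{64\,C_\alpha},\qquad C_\alpha=\max\{1,\ln(1/\alpha)\}.$$

*Proof.* Here $L=1$, $R=2$ and $h_0=\lambda$. The curvature along each coordinate is $1$, so (2) forces $\Lambda_k\ge1$ and $t_k\le G_k$.

By induction, both partial derivatives stay non-negative and neither coordinate increases. The partial derivatives sum to $\lambda(x_1+x_2)\le2\lambda$. Hence any block of consecutive steps along the first coordinate lowers $x_1$ by at most $2\lambda$.

A step along the second coordinate has $L_k=\Lambda_k\ge1$. If a block of $j$ steps along the first coordinate follows it, every step of that block has $\Lambda_k\ge\alpha^j\Delta^2$. The block therefore lowers $x_1$ by at most
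$$2\lambda\min\{1,\ j\alpha^{-j}\Delta^{-2}\}\le\frac{2\lambda C_\alpha\,j}{\ln\Delta}.$$
To check this inequality, use the second term of the minimum if $\alpha^{-j}\le\Delta$, and the first term otherwise.

Allowing for one initial block, we obtain
$$1-x_1^N\le2\lambda\,(1+C_\alpha N/\ln\Delta).$$
Since $f(x)\ge\lambda x_1^2/2$, the inequality $h_N\le h_0/4$ requires $1-x_1^N\ge1/4$. Thus $N\ge\ln\Delta/(16\lambda C_\alpha)$. ∎

### 4.2 Least Squares Problems ($\mathcal X=\mathbb R^n$ or $\mathcal X=\mathcal C$)

The orbit in Theorem 2 is finely tuned. For the norms used in the least squares experiments of [1], the same loss occurs on quadratics, from an open set of points $x^0$, and also for Conditional Gradient.

**Theorem 4 (Lower Bound for Least Squares).** *Let $n$ be even and $0<\mu\le1/n$. Use the Euclidean norm for the estimate and the test, and let the LMO return vertices. Consider either of the instances*

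- *(a) $\|\cdot\|=\|\cdot\|_\infty$ and $f(x)=\frac12\big(x_1^2+\mu\sum_{i\ge2}x_i^2\big)$;*
- *(b) $\|\cdot\|=\|\cdot\|_1$ and $f(x)=\frac12\big((\sum_ix_i)^2+n\mu\|x\|_2^2\big)$.*

*In both cases $f$ is $2$-smooth and $\mu$-strongly convex, and the set*
$$U=\{x: f(x)<\mu/8,\ \|x\|>3/8\}$$
*is open and non-empty. Let $x^0\in U$ and $x^{-1}=x^0+e_1/2$, where $e_1$ is the first coordinate vector. Then $\kappa=O(1/\mu)$, and for both choices of $\mathcal X$ and every $\delta>0$, constant scaling satisfies*
$$N_{1/4}\ge\frac{\gamma\sqrt n}{432\,\mu}.$$
*Every other choice of the estimates $\hat L_k$ satisfies $N_{1/4}\ge1/(144\mu)$.*

*Proof.* Let $H$ be the Hessian. In both cases
$$\mu\|x\|^2\le\langle x,Hx\rangle\le2\|x\|^2,$$
which gives smoothness and strong convexity. Equality holds on the left at $e_2$ in case (a), and at $(1,-1,\dots,1,-1)$ in case (b). Rescaled to norm $7/16$, these vectors lie in $U$. The bound on $\kappa$ follows from $R^2\le2h_0/\mu$ and $h_0\ge9\mu/128$.

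The objective does not increase, so $\|x^k\|\le1/2$ for all $k\ge0$. Each direction $d=d^k$ is thus within distance $1/2$ of a vertex.

In case (a), every coordinate of $d$ has modulus in $[1/2,3/2]$. Hence
$$\frac{\|Hd\|_2}{\|d\|_2}\ge\frac1{3\sqrt n},\qquad\frac{\|d\|_2^2}{\|d\|_\infty^2}\ge\frac n9.$$

In case (b), we have $|\sum_id_i|\ge1/2$ and $1/2\le\|d\|_2\le\|d\|_1\le3/2$. Projecting $Hd$ onto $(1,\dots,1)$ gives $\|Hd\|_2\ge\sqrt n/2$. Hence
$$\frac{\|Hd\|_2}{\|d\|_2}\ge\frac{\sqrt n}3,\qquad\frac{\|d\|_2^2}{\|d\|_1^2}\ge\frac19.$$

In each case the first inequality also holds for $d=e_1$, which covers $E_0$. The quantity $\Lambda_k$ is unaffected by the normalization (1), so we may compute it with $\|\cdot\|_2$. Multiplying the two inequalities shows that constant scaling has
$$\Lambda_k\ge M:=\gamma\sqrt n/27\qquad\text{for all }k\ge0.$$
For an arbitrary rule, (2) gives $\Lambda_k\ge\langle d,Hd\rangle/\|d\|^2\ge1/9$, and we take $M=1/9$ instead.

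By (3) and the Cauchy–Schwarz inequality,
$$\|x^N-x^0\|^2\le N\sum_{k<N}\|x^{k+1}-x^k\|^2\le\frac{2Nh_0}M\le\frac{N\mu}{4M}.$$
If $h_N\le h_0/4$, then $\|x^N\|\le1/4$, so $\|x^N-x^0\|\ge1/8$. Therefore $N\ge M/(16\mu)$. ∎

**Remark 3.** On the unconstrained instances, and under the assumptions of Theorem 1, the theorems of [1] give $N_{1/4}=O(n/\mu)$. The true order for constant scaling is $\sqrt n/\mu$. For pure backtracking and adjustable scaling it is $1/\mu$, by Remark 2 and Theorem 1.

**Remark 4.** For constant scaling, none of the five bounds in Lemma 1 stays true if $T_N$ is replaced by $N/P$ with $P=o(\Delta)$. On the instances of Theorem 4, any such bound would give $N_{1/4}=O(P/\mu)$. For the two bounds on $G_k$, this follows from $G_k^2\ge2\mu h_k$ in the unconstrained case and $G_k\ge h_k$ in the constrained case.

## 5 Conclusion

For ACGD with constant scaling, the worst-case dependence on the distortion can be improved from $\Delta^2$ to $\Delta$, and no further. On unconstrained convex problems this limit applies to every pair of norms with large distortion. Pure backtracking pays a logarithmic factor in the worst case. Adjustable scaling pays a constant factor and a logarithmic additive term, which gives a theoretical reason to prefer it when the norms are decoupled.

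We have counted iterations, not the function evaluations spent on backtracking. Our lower bounds use convex functions, so they do not address the dependence on $\eta$. We also do not know whether the lower bound for every pair of norms extends to strongly convex objectives or to Conditional Gradient. Theorem 4 establishes these extensions only for $(\ell^1,\ell^2)$ and $(\ell^\infty,\ell^2)$.
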